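# Greedy Pricing under a Parametric Choice Model: Optimal Regret by Re-estimating Rarely

Claude

*Autonomous unpublished manuscript*

## Abstract

A monopolist posts prices to $T$ customers whose purchase probabilities follow a smooth parametric demand curve. Greedy pricing, which offers the optimal price for the current maximum likelihood estimate, can settle on a wrong price. The usual remedy is to deviate from it deliberately in at least order $\sqrt T$ periods. We show that nearly all of these experiments can be dropped if the seller re-estimates only when the sample size doubles.

Throughout, the revenue curve has a unique nondegenerate peak, and the true parameter lies in a compact subset of the interior of the parameter set. For two-parameter families that are uniformly identified by any two prices, the resulting policy has the optimal $O(\sqrt T)$ regret with $O(\log T)$ non-greedy prices. For an exponential demand class, $\Omega(\log T)$ such prices are necessary. If an event of probability $\varepsilon$ is excluded, $O(\log(1/\varepsilon))$ of them suffice for the whole infinite horizon. For identifiable families with any number of parameters, in which the level and slope of demand at the optimal price vary independently, a warm start of $\operatorname{polylog}(T)$ experiments gives expected loss $O(\sqrt T)$ outside an event of vanishing probability.

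## 1. Introduction

The simplest way to price under an unknown demand curve is to fit a model to past sales and charge the price that the fitted model recommends. This rule has a well-known defect. Its prices may stop moving before the slope of demand has been learned, and later sales then fail to correct the error.

Broder and Rusmevichientong (2012) drew a line between two situations. If every price is informative about a single unknown parameter, greedy pricing attains the optimal regret $\Theta(\log T)$. In general the optimal regret is $\Theta(\sqrt T)$, and they attain it by sending order $\sqrt T$ customers to fixed exploration prices. Their lower bound shows that a good policy must vary its prices. It leaves open whether the seller has to create that variation on purpose.

We show that estimation noise can supply it, in exactly the right amount. The seller keeps all the data, the same estimator and the same greedy rule, and holds each price until the number of observations has doubled.

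The following heuristic explains why. Let $x$ be the gap between the current price and the average past price, and let $J$ be the sum of squared deviations of past prices from their average. Offering the current price to $b$ more customers moves the slope estimate, and hence the next price, by about $x\sqrt b\,\xi/J$, where $\xi$ is standardized noise. After $t$ periods, the next update therefore multiplies the gap by roughly
$$\frac{t}{t+b}+\frac{\sqrt b}{J}\,\xi .$$
For $b=1$ this is a small perturbation of one. Its expected logarithm is negative, so the gap collapses. For $b=t$ the factor is typically large when $J\ll\sqrt t$, and it is close to $1/2$ when $J\gg\sqrt t$. Thus $J$ is steered toward $\sqrt t$, which is the dispersion an optimal policy needs.

### 1.1 The Model

A problem class consists of a price interval $\mathcal P=[p_{\min},p_{\max}]\subset(0,\infty)$, a compact convex set $\mathcal Z\subset\mathbb R^n$ with nonempty interior, and a function $d(p;z)$ that is smooth near $\mathcal P\times\mathcal Z$. In each period the seller posts a price $p$, chosen using past sales, and one customer buys with probability $d(p;z)$. The revenue curve is $r(p;z)=p\,d(p;z)$, with maximizer $p^*(z)$. Primes denote derivatives in $p$, and $\nabla$ denotes the gradient in $z$.

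Let $\operatorname{Loss}(T)$ be the sum of $r(p^*(z);z)-r(p;z)$ over the first $T$ prices $p$. The regret is $\mathbb E_z\operatorname{Loss}(T)$. The true parameter lies in a fixed compact subset $\mathcal Z_0$ of the interior of $\mathcal Z$. Maximum likelihood estimates (MLEs) are taken over $\mathcal Z$, with ties broken lexicographically.

A period is *greedy* if its price is $p^*(\widehat Z)$, where $\widehat Z$ is the MLE from all observations up to some earlier period, and those observations involve at least two distinct prices. Every other period is an *experiment*.

Positive constants $c,C$, and the constants in $O(\cdot)$ within proofs, depend only on the problem class, $\mathcal Z_0$ and the exploration prices. They may change from line to line.

### 1.2 Literature Review

Incomplete learning in pricing goes back to Rothschild (1974) and McLennan (1984). Lai and Robbins (1982) proved that greedy least squares control can be inconsistent. Harrison et al. (2012) and den Boer and Zwart (2014) established corresponding failures in pricing. Slivkins et al. (2025) characterize the failure of greedy play for finite reward structures. For linear regression with a Gaussian prior, Kaji et al. (2026) show that a myopic or optimally discounting agent ends with an incorrect slope with probability one, at almost every regular parameter. In these works the decision is revised after every observation.

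The standard remedies impose price variation by design. They include scheduled exploration (Broder and Rusmevichientong, 2012), lower bounds on price dispersion (den Boer and Zwart, 2014; Keskin and Zeevi, 2014) and random perturbations (Walton and Zhang, 2020).

Greedy policies are known to succeed when covariates provide outside variation (Qiang and Bayati, 2016; Bastani et al., 2021). Javanmard and Nazerzadeh (2019) use greedy prices with doubling episodes in a model where every price is informative. The work closest in aim is Keskin and Zeevi (2018), who improve a greedy rule for a single unknown parameter, without forced exploration, by limiting its memory. In our setting there are no covariates, no single price identifies the parameter, and no data are discarded. To our knowledge, it has not been shown before that the re-estimation schedule can generate the optimal amount of price dispersion in this setting.

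Our policy modifies the heuristic MLE-CYCLE-S, which Broder and Rusmevichientong tested numerically. The essential change is that its exploitation phases grow geometrically rather than linearly. The role of an expected log multiplier in the stability of learning traps is familiar from Smith and Sørensen (2000). Our potential argument is of the Foster–Lyapunov type (Meyn and Tweedie, 2009).

### 1.3 Contributions and Organization

Section 2 states the assumptions. Section 3 treats two-parameter families. Theorem 3.1 shows that, for an exponential demand class, $O(\sqrt T)$ regret requires $\Omega(\log T)$ experiments. Theorem 3.2, our main result, shows that $O(\log T)$ experiments suffice under Assumptions 1 and 2. It also shows that experiments can be stopped for good, at the cost of a failure probability that is exponentially small in their number.

Section 4 treats any number of parameters under Assumptions 1 and 3. The guarantee there is weaker: it holds outside an event of small probability, and $N$ experiments cover horizons up to $\exp(N^a)$ for a constant $a>0$.

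## 2. Assumptions and Examples

**Assumption 1 (Basic Assumptions).** We have $0<d<1$ on $\mathcal P\times\mathcal Z$. For every $z\in\mathcal Z$, the maximizer $p^*(z)\in\mathcal P$ is unique, $r'(p^*(z);z)=0$ and $r''(p^*(z);z)<0$.

**Assumption 2 (Two Prices Identify the Parameter).** We have $n=2$, and for all $p_1,p_2\in\mathcal P$ and $z^-,z^+\in\mathcal Z$,
$$\sum_{i=1}^2|d(p_i;z^+)-d(p_i;z^-)|\ \ge\ c\,|p_1-p_2|\,\|z^+-z^-\| .$$

In Section 4, Assumption 2 is replaced by the following.

**Assumption 3 (General Families).** We have $n\ge2$, and:

(a) There are prices $\bar p_1,\dots,\bar p_\ell$ such that $\sum_i|d(\bar p_i;z^+)-d(\bar p_i;z^-)|\ge c\|z^+-z^-\|$ for all $z^\pm\in\mathcal Z$.

(b) For every $z\in\mathcal Z_0$, the vectors $\nabla d(p;z)$ and $\nabla d'(p;z)$ are linearly independent at $p=p^*(z)$.

**Example 2.1 (Index Models).** Let $d(p;z)=G(z_1+z_2p+\dots+z_np^{n-1})$, where $n\geq 2$ and $G$ is smooth with nonvanishing derivative. Polynomial interpolation gives Assumption 3 with any $n$ distinct prices, and Assumption 2 when $n=2$. The two-parameter logit, linear and exponential classes of Broder and Rusmevichientong have this form and also satisfy Assumption 1.

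We work with the log-odds $\eta=\log\frac d{1-d}$, so that $d=g(\eta)$ for the logistic function $g$. Assumptions 2 and 3 hold for $\eta$ whenever they hold for $d$. For two parameters $z^\pm$, write
$$h=\eta(\cdot\,;z^+)-\eta(\cdot\,;z^-),\qquad \delta=\|z^+-z^-\| .$$
The functions $h,h',h''$ are $O(\delta)$.

**Lemma 2.2 (Sensitivity of the Optimal Price).** *Under Assumption 1, the loss $r(p^*(z);z)-r(p;z)$ lies between $c(p-p^*(z))^2$ and $C(p-p^*(z))^2$. If $\delta$ is small enough and $p^-=p^*(z^-)$, then*
$$p^*(z^+)-p^-=A\,h'(p^-)+O(|h(p^-)|)\quad\text{for some }A\in[c,C]. \tag{1}$$
*In particular, $p^*$ is Lipschitz.*

*Proof.* Uniqueness and compactness make $p^*$ continuous. Taylor's theorem and compactness then give the first claim. Since $r'=g(\eta)+pg'(\eta)\eta'$ and $r'(p^-;z^-)=0$,
$$r'(p^-;z^+)=p^-g'(\eta(p^-;z^+))\,h'(p^-)+O(|h(p^-)|).$$
For small $\delta$, we have $-r''(\cdot\,;z^+)\in[c,C]$ between $p^-$ and $p^*(z^+)$. The mean value theorem gives (1). ∎

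**Remark 2.3 (The Order $\sqrt T$ Is Optimal).** Let $z_0$ be interior to $\mathcal Z_0$, and put $p_0=p^*(z_0)$. Under Assumption 2 or 3, the vectors $\nabla\eta$ and $\nabla\eta'$ are independent at $(p_0,z_0)$; for Assumption 2, see (6) below. So for small $\theta$ there is $z_\theta=z_0+O(\theta)$ with the same value of $\eta(p_0)$ and with $\eta'(p_0)$ increased by $\theta$. Then
$$|d(p;z_\theta)-d(p;z_0)|\le C\theta|p-p_0|,\qquad |p^*(z_\theta)-p_0|\ge c\theta .$$
Together with quadratic loss, these are the properties used in Broder and Rusmevichientong's proof of their Theorem 3.1. That proof gives worst-case regret $\Omega(\sqrt T)$ over $\mathcal Z_0$ for every policy.

## 3. The Two-Parameter Case

### 3.1 A Lower Bound on the Number of Experiments

Experiments cannot be eliminated in general. As in the examples of Lai and Robbins (1982) and den Boer and Zwart (2014), an unlucky start can pin the price to a boundary.

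**Theorem 3.1 (Experimentation Lower Bound).** *Let $\mathcal P=[1/2,1]$, $\mathcal Z=[1,2]\times[0,1]$, $d(p;z)=e^{-z_1p-z_2}$ and $z=(3/2,3/4)$, so that $p^*(z)=2/3$. Suppose a policy always makes at most $N$ experiments in the first $T\le\infty$ periods. Then, with probability at least $c(3/4)^N$, every greedy price in those periods equals $1/2$. For finite $T$, its regret is therefore at least $c(3/4)^N(T-N)$, and regret $O(\sqrt T)$ requires $N=\Omega(\log T)$.*

*Proof.* Draw customers' willingness-to-pay from two independent lists, one for offers at $1/2$ and one for offers at higher prices. Consider the event on which both of the following hold:

- In every initial segment of the first list, the fraction of buyers is at most $e^{-1}$.
- The first $N$ values in the second list are below $1/2$.

Since $d(1/2;z)=e^{-3/2}<1/4<e^{-1}$, this event has probability at least $c(3/4)^N$.

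Suppose that some price above $1/2$ has been offered, that all such offers were rejected, and that the purchase frequency at $1/2$ is at most $e^{-1}$. We claim that no $\tilde z$ with $\tilde z_1<2$ maximizes the likelihood. If $\tilde z_2>0$, moving in the direction $(1,-1/2)$ preserves demand at $1/2$ and lowers it at higher prices. If $\tilde z_2=0$, fitted demand at $1/2$ exceeds $e^{-1}$, and a small increase in $\tilde z_1$ improves the fit at every observed price. In both cases the likelihood strictly increases.

The MLE therefore has first coordinate $2$ and recommends the price $1/2$. By induction, on the event above, only experiments use higher prices, and all of those offers are rejected. ∎

### 3.2 A Matching Upper Bound

---

**Policy MLE-DOUBLE$(\kappa,m)$**

**Inputs:** Distinct prices $\bar p_1,\bar p_2$, an integer $\kappa\ge1$, and $m\in\{1,2,\dots,\infty\}$.

**Description:** In cycle $k=1,2,\dots$:

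- If $k\le m$, offer each of $\bar p_1,\bar p_2$ to $\kappa$ customers.
- Compute the MLE $\widehat Z_k$ from all observations so far.
- Offer $P_k=p^*(\widehat Z_k)$ to the next $2^k$ customers.

---

**Theorem 3.2 (Two-Parameter Regret Upper Bound).** *Under Assumptions 1 and 2, for every sufficiently large $\kappa$ there is a constant $C'$ such that the following hold for all $z\in\mathcal Z_0$.*

*(a) For $m=\infty$ and every $T$, the policy makes at most $2\kappa\log_2(T+1)$ experiments in the first $T$ periods, and its regret is at most $C'\sqrt T$.*

*(b) For finite $m$, the policy makes at most $2\kappa m$ experiments in total. There is an event $\mathcal E$ of probability at least $1-C'2^{-m/16}$ such that $\widehat Z_k\to z$ almost surely on $\mathcal E$, and $\mathbb E_z[\operatorname{Loss}(T)\mathbf 1_{\mathcal E}]\le C'\sqrt T$ for every $T$.*

The proof has three steps. Lemma 3.3 shows that enough price dispersion yields accurate estimates. Lemma 3.4 shows that the gap grows when dispersion is scarce and does not shrink too fast otherwise. Lemma 3.5 combines the two in a potential function.

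Write $p^*=p^*(z)$, and write $b=2^k$ when $k$ is clear. Let $t_k$ be the number of observations used by $\widehat Z_k$, so that $b\le t_k\le b+2\kappa k$. Let $\bar P_k$ be the average of their prices, and let $J_k$ be the sum of squared deviations of those prices from $\bar P_k$. With $h_k=\eta(\cdot\,;\widehat Z_k)-\eta(\cdot\,;z)$, the normalized gap, dispersion and error are
$$X_k=b^{1/4}|P_k-\bar P_k|,\qquad I_k=J_k/\sqrt b,\qquad B_k=b^{1/4}\big(|h_k(p^*)|+|h_k'(p^*)|\big).$$
Let $\mathbb E_k$ denote expectation given the history at the moment $P_k$ is chosen. This history determines $\bar P_{k+1}$ and $I_{k+1}$. The updating formula for a sum of squares gives
$$\frac{I_k+X_k^2/2}{\sqrt2}\ \le\ I_{k+1}\ \le\ \frac{I_k+X_k^2}{\sqrt2}+\frac{C\kappa}{\sqrt b}. \tag{2}$$

Each cycle has at most three *groups* of customers, one for each price used. The *noise* of a group is its number of purchases minus the conditional mean, divided by the square root of its size. Let $\xi_k$ be the noise of the greedy group in cycle $k$. Let $\chi_k^2$ be the sum of squared noises of all groups used by $\widehat Z_k$. Put
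$$M_k=\sum_{i<k}2^{(i-k)/2}\xi_i,\qquad\text{so that}\qquad M_{k+1}=(M_k+\xi_k)/\sqrt2 .$$
By the Azuma–Hoeffding inequality, $M_k$ and each group noise (given the past) exceed $u$ in absolute value with probability at most $2e^{-2u^2}$. Hence
$$\mathbb E_ke^{\xi_k^2}\le3,\qquad \mathbb Ee^{M_k^2}\le3,\qquad \mathbb Ee^{\chi_k^2}\le27^k. \tag{3}$$

We will choose constants in the order $\gamma,\Gamma,\kappa,K,I_*,k_1$. Constants $c',C'$ may depend on these choices, while $c,C$ may not. None depends on $k$, $m$ or $z$. Define
$$G_k=\{\chi_k^2\le\Gamma k\},\qquad F_k=K\max(1,I_k)\,b^{-1/4},\qquad U_k=\max(X_k,F_k).$$
Below the floor $F_k$, the multiplicative heuristic of Section 1 breaks down. The experiments serve two purposes: they keep the estimate near $z$, and they lift the gap above this floor.

Let $\tau$ be the first $k\ge m$ for which $X_k<F_k$ or $J_k<2^{k/4}$. In part (a), $\tau=\infty$. We may assume $m\ge k_1$, because part (b) is trivial for bounded $m$ once $C'$ is large.

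**Lemma 3.3 (Dispersion Controls the Error).** *Fix $q\ge2$ and let $\bar B_k=\max_{i\le k}\|B_i\mathbf 1_{i<\tau}\|_q$. With $C'$ also depending on $q$,*
$$\bar B_k\le C'\Big(1+\max_{i\le k}\|I_i^{-1}\mathbf 1_{i<\tau}\|_{2q}\Big),\qquad \|I_{k+1}\mathbf 1_{k<\tau}\|_{q/2}\le C'(1+\bar B_k)^2 .$$

**Lemma 3.4 (The Gap Does Not Collapse).** *Given $\Gamma$, let $\kappa$, then $K$, then $k_1$ be sufficiently large. Put*
$$W_k=(U_k/U_{k+1})^{1/4}\,e^{\xi_k^2/2}\,\mathbf 1_{G_{k+1}} .$$
*For $k\ge k_1$, on the event $\{k<\tau\}$:*

*(a) $\mathbb E_kW_k\le C(1+I_{k+1})^{1/4}$.*

*(b) If $X_kB_k\le1$, then $\mathbb E_kW_k\le C(1+|M_k|)^{1/4}$.*

*(c) If $I_{k+1}\le1/2$, then $\mathbb E_kW_k\le C\big(\kappa^{-1/6}+(KI_{k+1})^{1/4}\big)$.*

These lemmas are proved in Appendix B. Now set $q=8(\gamma+1)$, $\lambda=2q$ and $\Gamma=2\lambda+4$, and define
$$\omega(I)=\max\{(I/I_*)^\gamma,\ (I_*/I)^\lambda\},\qquad \Phi_k=\omega(I_k)\,U_k^{-1/4}e^{M_k^2/3}.$$
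This potential is large when there is too little dispersion, too much dispersion, or too small a gap.

**Lemma 3.5 (Dispersion Regulates Itself).** *The constants can be chosen so that $\mathbb E[\Phi_k\mathbf 1_{k\le\tau}]$, $\|I_k^{-1}\mathbf 1_{k\le\tau}\|_\lambda$ and $\bar B_k$ are at most $C'$ for all $k$.*

*Proof.* Let $k\ge k_1$ and work on $\{k<\tau\}$. Since $M_{k+1}^2/3\le M_k^2/4+\xi_k^2/2$,
$$\mathbb E_k[\Phi_{k+1}\mathbf 1_{G_{k+1}}]\ \le\ \omega(I_{k+1})\,U_k^{-1/4}e^{M_k^2/4}\;\mathbb E_kW_k. \tag{4}$$
We distinguish three cases.

*Case 1: $I_*<I_{k+1}\le0.9I_k$ and $X_kB_k\le1$.* Here $\omega(I_{k+1})\le0.9^\gamma\omega(I_k)$. By Lemma 3.4(b), the right side of (4) is at most $C\,0.9^\gamma\Phi_k$. Choose $\gamma\ge1$ so that this is at most $\Phi_k/2$.

*Case 2: $I_{k+1}\le I_*$.* By (2), $\omega(I_{k+1})\le2^{\lambda/2}\omega(I_k)$. By Lemma 3.4(c), the right side of (4) is at most
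$$C2^{\lambda/2}\big(\kappa^{-1/6}+(KI_*)^{1/4}\big)\Phi_k .$$
Take $\kappa$ large, then $K$ as in Lemma 3.4, then $I_*\le1/2$ small, so that this is at most $\Phi_k/2$.

*Case 3: $I_{k+1}>I_*$, and either $I_{k+1}>0.9I_k$ or $X_kB_k>1$.* Under the first alternative, (2) gives $X_k^2\ge I_*/10$ once $k_1$ is large. Under either alternative, $1/U_k\le C'(1+B_k)$. By Lemma 3.4(a), the right side of (4) is at most
$$C'(1+I_{k+1})^{\gamma+1}(1+B_k)\,e^{M_k^2/4}.$$
By Hölder's inequality with exponents $4,4,2$, together with (3) and Lemma 3.3, the expectation of this quantity on $\{k<\tau\}$ is at most $C'(1+\bar B_k)^{2\gamma+3}$.

Next consider the complement of $G_{k+1}$. We always have $cb^{-1/2}\le I_{k+1}\le C'b^{1/2}$ and $U_{k+1}\ge b^{-1/4}/2$, so $\Phi_{k+1}\le C'2^{\lambda k}e^{M_{k+1}^2/3}$. By (3), $\Pr(G_{k+1}^c)\le4^{-\lambda k}$. Cauchy–Schwarz gives $\mathbb E[\Phi_{k+1}\mathbf 1_{G_{k+1}^c}]\le C'$.

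With $\varphi_k=\mathbb E[\Phi_k\mathbf 1_{k\le\tau}]$, we have shown that
$$\varphi_{k+1}\le\varphi_k/2+C'(1+\bar B_k)^{2\gamma+3}. \tag{5}$$

To close this recursion, suppose $i>k_1$ and $I_i\le1/4$. By (2), $X_{i-1}\le1$ and $I_{i-1}\le\sqrt2I_i$. For large $k_1$ this gives $U_{i-1}\le1$, and hence $\Phi_{i-1}\ge c'I_i^{-\lambda}$. Therefore
$$\mathbb E[I_i^{-\lambda}\mathbf 1_{i\le\tau}]\le C'(1+\varphi_{i-1}).$$
For $i\le k_1$, both $1/I_i$ and $\varphi_i$ are at most $C'$.

Put $\bar\varphi_k=\max_{i\le k}\varphi_i$. Lemma 3.3 gives $1+\bar B_k\le C'(1+\bar\varphi_k)^{1/\lambda}$. Since $2\gamma+3\le\lambda/2$, (5) implies
$$\varphi_{k+1}\le\bar\varphi_k/2+C'(1+\bar\varphi_k)^{1/2}.$$
Thus $\bar\varphi_k$ is bounded, and the other two bounds follow. ∎

*Proof of Theorem 3.2.* A cycle that starts by period $T$ has $2^k\le T+1$, which gives the count of experiments. By Lemma 2.2 and (6), $|P_k-p^*|\le C\|\widehat Z_k-z\|\le C2^{-k/4}B_k$. The greedy group of cycle $k$ therefore loses at most $C2^{k/2}B_k^2$. For $\mathcal E=\{\tau=\infty\}$, Lemma 3.5 gives
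$$\mathbb E[\operatorname{Loss}(T)\mathbf 1_{\mathcal E}]\le C'\sum_{k:\,2^k\le T+1}(1+2^{k/2})\le C'\sqrt T .$$
This proves (a). We also have $\sum_k\mathbb E[\|\widehat Z_k-z\|^2\mathbf 1_{\mathcal E}]<\infty$, so $\widehat Z_k\to z$ almost surely on $\mathcal E$.

It remains to bound $\Pr(\tau<\infty)$. If $X_k<F_k$, then $\Phi_k\ge c'b^{1/16}$, because $\omega(I)\ge\max(1,I)$. If $J_k<b^{1/4}$, then $\omega(I_k)\ge c'b^{\lambda/4}$ and $U_k\le C'b^{1/4}$, which gives the same conclusion. By Markov's inequality, $\Pr(\tau=k)\le C'2^{-k/16}$. Summing over $k\ge m$ proves (b). ∎

Taking $m$ of order $\log(1/\varepsilon)$ gives failure probability $\varepsilon$ with $O(\log(1/\varepsilon))$ experiments. By Theorem 3.1, this order cannot be improved in general.

## 4. The General Case

With more than two parameters, prices near the optimum say little about features of demand other than its level and slope. We use a warm start to estimate the remaining features coarsely. After that, the seller is purely greedy.

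---

**Policy MLE-DOUBLE-WARM$(m)$**

**Inputs:** The prices $\bar p_1,\dots,\bar p_\ell$ of Assumption 3 and an integer $m\ge2$. Let $N=\lceil2^{m/2}\rceil$.

**Description:** In cycle $k=m-1,m,m+1,\dots$:

- If $k\le m$, offer each $\bar p_i$ to $N$ customers.
- Compute the MLE $\widehat Z_k$ from all observations so far.
- Offer $P_k=p^*(\widehat Z_k)$ to the next $2^{\max(k,m)}$ customers.

---

**Theorem 4.1 (General Upper Bound).** *Under Assumptions 1 and 3, there are constants $a,C'>0$ with the following property. For every $m\geq2$ and $z\in\mathcal Z_0$, the policy makes at most $2\ell N$ experiments, and there is an event $\mathcal E$ of probability at least $1-C'N^{-a}$ such that*
$$\mathbb E_z[\operatorname{Loss}(T)\mathbf 1_{\mathcal E}]\le C'(N+\sqrt T)\qquad\text{for all }T\le\exp(N^a).$$

For a given horizon $T$, one may therefore take $N$ of order $(\log T)^{1/a}$.

We keep the notation of Section 3.2 for $k\ge m$, with $K=1$ and $M_m=\xi_{m-1}$. Put $L=N^{2a}$ and $\bar k=\lceil2\sqrt L\rceil$. Redefine $G_k=\{\chi_k^2\le L\}$, and let $\tau$ be the first $k\ge m$ at which one of the following fails:
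$$\chi_k^2\le L,\qquad 1/L\le I_k\le L,\qquad X_k\ge L^{-8}.$$
There are at most $k+2\ell$ groups, so for large $m$ and $k\le\bar k+1$,
$$\Pr(G_k^c)\le3^{k+2\ell}e^{-L}\le\min(4^{-\lambda k},L^{-2}).$$

**Lemma 4.2 (Reduction to Level and Slope).** *Let $a$ be small enough and $m$ large enough. For $m\le k\le\bar k$, the conclusions of Lemma 3.3 hold with maxima over $m\le i\le k$. The conclusions of Lemma 3.4 hold with $2^{-k/24}$ in place of $\kappa^{-1/6}$. Moreover, $c\le I_m\le C$ and $\mathbb E\Phi_m\le C'$.*

The proof is in Appendix C.

*Proof of Theorem 4.1.* The claim is trivial for bounded $m$, so let $m$ be large. Recursion (2) holds without its last term. Lemma 4.2 and the bound on $\Pr(G_k^c)$ supply the other inputs to the proof of Lemma 3.5, with $k_1=m$ and constants independent of $m$. The conclusions of Lemma 3.5 thus hold for $m\le k\le\bar k$.

By these conclusions and the second bound of Lemma 3.3,
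$$\Pr(\tau=k,\ I_k\notin[1/L,L])\le C'L^{-2}.$$
If $X_k<L^{-8}$, then $\Phi_k\ge\min(L^2,2^{k/16})=L^2$ for small $a$. Together with the bound on $\Pr(G_k^c)$, this gives $\Pr(\tau=k)\le C'L^{-2}$. So $\mathcal E=\{\tau>\bar k\}$ has probability at least $1-C'N^{-a}$.

The experiments lose $O(N)$. Cycle $m-1$ also has expected loss $O(N)$, because Lemma A.1(a) and Assumption 3(a) give $\mathbb E\|\widehat Z_{m-1}-z\|^2\le C/N$. Every later cycle that starts by period $T$ has $2^k\le T$ and $k\le\bar k$. On $\mathcal E$ it loses at most $C2^{k/2}B_k^2$. Summing over $k$ completes the proof. ∎

## 5. Conclusion

Optimal pricing requires price dispersion, but very little of it has to be designed. A greedy seller who re-estimates at doubling times generates the required dispersion from estimation noise. For the two-parameter families studied here, $O(\log T)$ experiments are sufficient, and this order is necessary in general.

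Several questions remain open. We do not know whether $O(\log T)$ experiments give $O(\sqrt T)$ expected regret with three or more parameters. We have not analyzed schedules between constant and geometric holding times, or the sale of several products. We have also made no attempt to find the smallest workable $\kappa$.

## A. Deterministic Properties of the MLE

A *data set* consists of groups $j$ with prices $p_j$, sizes $\nu_j$ and real-valued purchase counts $y_j$. Let $t=\sum\nu_j$, let $\bar p$ be the average price, and put $u_j=p_j-\bar p$ and $J=\sum\nu_ju_j^2$. Define
$$\|h\|^2=\sum_j\nu_jh(p_j)^2,\qquad \chi(y,z)^2=\sum_j\frac{(y_j-\nu_jd(p_j;z))^2}{\nu_j}.$$
The log-likelihood is $\sum_j[y_j\eta_j-\nu_j\log(1+e^{\eta_j})]$, where $\eta_j=\eta(p_j;z)$. The *likelihood equations* are
$$\sum_j\big(y_j-\nu_jd(p_j;z)\big)\nabla\eta(p_j;z)=0 .$$

Apply Assumption 2 to two prices at a small distance $\rho$. This gives $c\rho\delta\le2|h(p)|+\rho|h'(p)|+C\rho^2\delta$. Fixing $\rho$ small, we obtain, under Assumption 2,
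$$\delta\le C\big(|h(p)|+|h'(p)|\big)\qquad\text{for all }p\in\mathcal P. \tag{6}$$
Letting $z^+\to z^-$ shows that $\nabla\eta(p;z)$ and $\nabla\eta'(p;z)$ form a basis of $\mathbb R^2$, uniformly in $(p,z)$.

**Lemma A.1 (Error Bounds).** *(a) If $z^+$ is an MLE and $z^-=z$, then*
$$\|h\|^2\le C\sum_j\big(y_j-\nu_jd(p_j;z)\big)h(p_j).$$
*Consequently $\|h\|\le C\chi(y,z)$ and $\chi(y,z^+)\le C\chi(y,z)$.*

*(b) Under Assumption 2, any $z^\pm$ satisfy $J\delta^2+t\,h(\bar p)^2\le C\|h\|^2$.*

*Proof.* For (a), the likelihood at $z^+$ is at least that at $z$, and $\log(1+e^\eta)$ is strongly convex on bounded intervals. This gives the first inequality. The other two follow from the Cauchy–Schwarz and triangle inequalities.

For (b), sum $h(p_i)^2+h(p_j)^2\ge c(p_i-p_j)^2\delta^2$ with weights $\nu_i\nu_j$ to get $\|h\|^2\ge cJ\delta^2$. Then sum $h(\bar p)^2\le2h(p_j)^2+C\delta^2u_j^2$ with weights $\nu_j$. ∎

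**Lemma A.2 (Response to Purchases).** *Under Assumptions 1 and 2, there is $\varepsilon_0\in(0,1)$ with the following property. Let two data sets have the same prices and sizes, with counts $y^-$ and $y^+=y^-+s$. Let $z^\pm\in\mathcal Z$ solve their respective likelihood equations, and suppose*
$$\max\big\{\delta,\ |\bar p-p^*(z^-)|,\ \chi(y^-,z^-)/\sqrt J,\ J/t\big\}\le\varepsilon_0 .$$
*Put $\Delta=p^*(z^+)-p^*(z^-)$. Then:*

*(a) $t|h(\bar p)|\le C\big(|\sum_js_j|+\sum_j|s_j|u_j^2+J\delta\big)$.*

*(b) $|\Delta|\le C\sum_j|s_j|\,(|u_j|/J+1/t)$.*

*(c) If $s$ is supported on one group $j$ and $J/t\le\varepsilon_0|u_j|$, then $|\Delta|\ge c|s_j||u_j|/J$.*

*Proof.* Define $\alpha$ and $\beta$ by
$$\nabla\eta(p;z)=\alpha(p;z)\nabla\eta(\bar p;z)+\beta(p;z)\nabla\eta'(\bar p;z).$$
With $u=p-\bar p$, the functions $\alpha-1$ and $\beta-u$, and their gradients in $z$, are $O(u^2)$. We also have $|\beta|\ge c|u|$. To see this, take $v$ with $v\cdot\nabla\eta(\bar p;z)=0$ and $v\cdot\nabla\eta'(\bar p;z)=1$, and apply Assumption 2 infinitesimally in the direction $v$.

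Let $\alpha_j,\beta_j$ be the values at $(p_j;z^+)$, and put $h_0=h(\bar p)$ and $h_1=h'(\bar p)$. The function $h-\nabla\eta(\cdot\,;z^+)\cdot(z^+-z^-)$ is $O(\delta^2)$ together with its first two derivatives. Hence
$$h(p_j)=\alpha_jh_0+\beta_jh_1+O(\delta^2u_j^2).$$
Moreover, $d(p;z^+)-d(p;z^-)=w(p)h(p)$, where $w\in[c,C]$ has bounded derivatives.

Let $e_j=y_j^--\nu_jd(p_j;z^-)$. Subtracting the two likelihood equations, each written in its own basis, gives
$$\sum_js_j\alpha_j=\sum_j\nu_jw(p_j)h(p_j)\alpha_j-\sum_je_j\big(\alpha_j-\alpha(p_j;z^-)\big),$$
and the same identity with $\beta$ in place of $\alpha$. In each identity, the last sum has absolute value at most
$$C\delta\sum_j|e_j|u_j^2\le C\delta\sqrt J\,\chi(y^-,z^-)\le C\varepsilon_0J\delta .$$
Since $\sum\nu_ju_j=0$,
$$\sum\nu_jw(p_j)\alpha_j^2=t\,w(\bar p)+O(J),\qquad \sum\nu_jw(p_j)\alpha_j\beta_j=O(J).$$
Also $\tilde J=\sum\nu_jw(p_j)\beta_j^2$ lies in $[cJ,CJ]$. Therefore
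$$\sum s_j\alpha_j=t\,w(\bar p)h_0+O(J\delta),\qquad \sum s_j\beta_j=\tilde Jh_1+O(J|h_0|+\varepsilon_0J\delta).$$
The first equation gives (a).

Put $S=\sum|s_j|/t$ and $Q=\sum s_j\beta_j/\tilde J$. By (6), for small $\varepsilon_0$ the two equations yield
$$|h_0|\le C(S+\varepsilon_0|h_1|),\qquad h_1=Q+O(S+\varepsilon_0|Q|).$$
Since $|\bar p-p^*(z^-)|\le\varepsilon_0$, equation (1) gives
$$\Delta=Ah_1+O(|h_0|+\varepsilon_0\delta)=AQ+O(S+\varepsilon_0|Q|).$$
This proves (b). In case (c), $|Q|\ge c|s_j||u_j|/J$ and $S\le C\varepsilon_0|Q|$, which proves (c). ∎

## B. Proofs from Section 3.2

### B.1 Proof of Lemma 3.3

Let $\sqrt b\,R_k$ be the sum of $(p-p^*)^2$ over the $t_k$ prices used by $\widehat Z_k$. Since $|P_i-p^*|\le C2^{-i/4}B_i$,
$$I_k\le R_k\le C'\Big(1+\sum_{i<k}2^{-(k-i)/2}B_i^2\Big),\qquad |\bar P_k-p^*|\le b^{-1/4}R_k^{1/2}. \tag{7}$$
Minkowski's inequality now gives the second claim.

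For the first claim, pool all experiments at $\bar p_1$ into one group, and do the same at $\bar p_2$. The two pooled noises $\zeta_1,\zeta_2$ have bounded moments of every order. We may assume $\|h_k\|>0$. By Lemma A.1(a),
$$\|h_k\|\le C\Big(|\zeta_1|+|\zeta_2|+\sum_{i<k}a_i|\xi_i|\Big),\qquad a_i=\frac{2^{i/2}|h_k(P_i)|}{\|h_k\|}\le1 .$$
By Lemma A.1(b),
$$B_k\le C\|h_k\|I_k^{-1/2},\qquad |h_k(P_i)|\le C\|h_k\|\big(b^{-1/2}+J_k^{-1/2}|P_i-\bar P_k|\big). \tag{8}$$
With $\Lambda=1+1/I_k$, (7) and (8) imply
$$a_i\le C2^{-(k-i)/4}\Lambda^{1/2}\big(1+B_i+R_k^{1/2}\big).$$
Using $a_i\le a_i^{1/4}$, we obtain
$$B_k\le C\Lambda^{5/8}\Big(|\zeta_1|+|\zeta_2|+\sum_{i<k}2^{-(k-i)/16}\big(1+B_i+R_k^{1/2}\big)^{1/4}|\xi_i|\Big).$$
Multiply by $\mathbf 1_{k<\tau}$, and apply Hölder's inequality to each term with exponents $2q,4q,4q$. Taking the maximum over cycles up to $k$ gives
$$1+\bar B_k\le C'\Big(1+\max_{i\le k}\|I_i^{-1}\mathbf 1_{i<\tau}\|_{2q}\Big)^{5/8}(1+\bar B_k)^{1/4}.$$
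Since $\bar B_k$ is finite, the claim follows. ∎

### B.2 Proof of Lemma 3.4

Fix a history with $k<\tau$. Given this history, the purchase counts of the groups observed before $\widehat Z_{k+1}$ is computed are independent binomials. A group of size $\nu$ takes any given count with probability at most $C/\sqrt\nu$. We may assume that $G_{k+1}$ has positive conditional probability.

**Step 1: Localization.** For $i\le k+1$ we have $J_i\ge c\kappa i$. This follows from the experiments if $i\le m$, and from $J_i\ge J_{i-1}\ge2^{(i-1)/4}$ otherwise. On $G_{k+1}$, Lemma A.1 therefore gives
$$\|\widehat Z_i-z\|^2\le C\chi_i^2/J_i\le C\Gamma/\kappa\qquad(k/2\le i\le k+1).$$
All but a vanishing fraction of the observations belong to greedy groups of these cycles. Hence, for any fixed $\varepsilon>0$, taking $\kappa$ and $k_1$ large ensures that on $G_{k+1}$
$$\max\big\{\|\widehat Z_i-z\|,\ |P_i-p^*|,\ |\bar P_i-p^*|,\ \chi_i/\sqrt{J_i},\ J_i/t_i\big\}\le\varepsilon\quad(i=k,k+1). \tag{9}$$
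For small $\varepsilon$, these MLEs are interior and solve the likelihood equations. By (9) and Lemma A.1(a), the common hypothesis of Lemma A.2 holds in each application below.

Let $V=\mathbb E_k[(U_k/U_{k+1})^{3/4}\mathbf 1_{G_{k+1}}]$. For any event $H$, Hölder's inequality gives
$$\mathbb E_k[W_k\mathbf 1_H]\le V^{1/3}\big(\mathbb E_k[e^{3\xi_k^2/4}\mathbf 1_H]\big)^{2/3}. \tag{10}$$

**Step 2: Below the floor.** Suppose $X_k<F_k$. By (2), $U_{k+1}\ge F_{k+1}\ge U_k/2$. This gives (a) and (b).

For (c), note that $I_k\le1$, so $U_k=Kb^{-1/4}$. Since $k<\tau$, we have $k<m$, and cycle $k+1$ contains experiments. One of the exploration prices is at distance at least $|\bar p_1-\bar p_2|/2$ from $\bar P_{k+1}$. Fix all new counts except the count at that price.

By Lemma A.2(c), two values of this count that are compatible with $G_{k+1}$ give prices $P_{k+1}$ at least $c/J_{k+1}$ apart. After decreasing $c$, at most one such value gives $X_{k+1}<cb^{-1/4}/I_{k+1}$. Hence
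$$V\le C\big(\kappa^{-1/2}+(KI_{k+1})^{3/4}\big),$$
and (10) gives (c).

**Step 3: Above the floor.** Suppose $X_k\ge F_k$, so that $U_k=X_k$. Put $x=P_k-\bar P_k$ and $u=P_k-\bar P_{k+1}$. Then
$$|x|\ge K\max(b^{-1/2},J_k/b),\qquad t_{k+1}u=t_kx+O(\kappa).$$
Thus $|x|/3\le|u|\le|x|$ for large $k$. For large $K$ and $k$ and small $\varepsilon$, we also have
$$J_{k+1}/t_{k+1}\le J_k/b+x^2+C\kappa/b\le\varepsilon_0|u|. \tag{11}$$
Fix the new experimental counts, if there are any. By Lemma A.2(c), two counts of the greedy group that differ by $s$ and are compatible with $G_{k+1}$ give prices differing by at least
$$c\,|s|\,|x|/J_{k+1}. \tag{12}$$
The conditional probability of $G_{k+1}\cap\{X_{k+1}\le v\}$ is therefore at most $C(b^{-1/2}+vI_{k+1}/X_k)$. Integrate this bound, using $U_{k+1}\ge b^{-1/4}/2$ and $X_k\le Cb^{1/4}$. The result is
$$V\le C\big(I_{k+1}^{3/4}+b^{-1/8}\big). \tag{13}$$
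Together with (10), this proves (a) and (c).

**Step 4: Persistence of the gap.** It remains to prove (b) when $X_k\ge F_k$. By (a), we may assume $I_{k+1}\ge C_1(1+|M_k|)$, where $C_1$ is a large constant.

We first bound the prediction error at $P_k$. Apply Lemma A.2(a) to the data used by $\widehat Z_k$, with $z^-=z$ and $y_j^-=\nu_jd(p_j;z)$. These data contain at most $CJ_k$ experiments, so $\sum s_j=\sqrt b\,M_k+O(\sqrt{J_k}\chi_k)$. The other two terms in Lemma A.2(a) are also $O(\sqrt{J_k}\chi_k)$. In addition, $|h_k(P_k)-h_k(\bar P_k)|\le CX_kB_k/\sqrt b$ by (6). Since $X_kB_k\le1$,
$$b\,|h_k(P_k)|\le C\big(\sqrt b\,(1+|M_k|)+\sqrt{J_k}\,\chi_k\big). \tag{14}$$

Next observe that $\widehat Z_k$ would solve the likelihood equations for $\widehat Z_{k+1}$ if every new count equalled its predicted value $\nu_jd(p_j;\widehat Z_k)$. The actual greedy count differs from its predicted value by at most $\sqrt b|\xi_k|+Cb|h_k(P_k)|$. Each experimental count differs by at most $\kappa$. Lemma A.2(b), with (9), (11) and (14), gives
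$$|P_{k+1}-P_k|\le C|x|\Big(\frac{1+|M_k|+|\xi_k|}{I_{k+1}}+\varepsilon+\frac\kappa K\Big), \tag{15}$$
where we used $|x|J_{k+1}\ge K$.

Take $C_1$ and $K/\kappa$ large and $\varepsilon$ small, and let $H=\{|\xi_k|>I_{k+1}/C_1\}$. On $G_{k+1}\setminus H$, (15) gives $|P_{k+1}-P_k|\le|x|/6$. Since $|u|\ge|x|/3$, it follows that $U_{k+1}\ge U_k/6$. Thus $\mathbb E_k[W_k\mathbf 1_{H^c}]\le C$. By (3), (10) and (13),
$$\mathbb E_k[W_k\mathbf 1_H]\le CI_{k+1}^{1/4}\exp\big(-I_{k+1}^2/(6C_1^2)\big)\le C .$$
This proves (b). ∎

## C. Proof of Lemma 4.2

Write $\tilde O(x)$ for a quantity bounded in absolute value by $CL^Ax$, where $A$ is a numerical constant. Only finitely many exponents $A$ occur, so for small $a$ every $\tilde O(N^{-1/2})$ term tends to zero as $m\to\infty$.

For $k\ge m$ we have $b^{-1/4}\le CN^{-1/2}$. We also have $J_k\ge cN$, because Assumption 3(a) with $n\ge2$ requires two distinct exploration prices. All but $2\ell N$ of the observations used by $\widehat Z_m$ share one price, so $c\le I_m\le C$.

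### C.1 Error Bounds

Call stage $k$ *regular* if $I_k\ge1/(2L)$ and $|P_i-p^*|\le L^22^{-i/4}$ for $m-1\le i<k$. At a regular stage $k\le\bar k+1$,
$$\sum_j\nu_ju_j^4\le C(N+kL^8)\le CN,\qquad I_k=\tilde O(1),\qquad \bar P_k-p^*=\tilde O(b^{-1/4}).$$
Assumption 3(a) gives $N\delta^2\le C\|h\|^2$. Expanding $h$ to first order at $\bar P_k$, with remainder $O(\delta u^2)$, then gives
$$t_k\,h(\bar P_k)^2+J_k\,h'(\bar P_k)^2+N\delta^2\le C\|h\|^2. \tag{16}$$
It follows that the first bound in (8) holds. The second holds with an additional term $C\|h_k\|N^{-1/2}(P_i-\bar P_k)^2$.

On $G_k$ we obtain $\|\widehat Z_k-z\|=\tilde O(N^{-1/2})$ and $B_k\le CL$. By (1), $|P_k-p^*|\le Cb^{-1/4}B_k\le L^2b^{-1/4}$. For the first cycle, $\|\widehat Z_{m-1}-z\|\le C\chi_{m-1}/\sqrt N$. So stage $m$ is regular on $G_m$, and by induction stages $m,\dots,k+1$ are regular on $\{k<\tau\}$.

The argument of Appendix B.1 now applies. There are $2\ell$ experimental groups, and $2^{m/4}|P_{m-1}-p^*|$ has bounded moments. The additional term in (8) adds only $\tilde O(N^{-1/2})$ to $\sum_ia_i|\xi_i|$. This proves the conclusions of Lemma 3.3.

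### C.2 Response to Purchases

Fix a regular stage and drop its index. By Assumption 3(b) and the inverse function theorem, a neighborhood of $z$ of fixed size has smooth coordinates $\theta=(\theta_0,\dots,\theta_{n-1})$ with $\theta_0=\eta(\bar P;\cdot)$ and $\theta_1=\eta'(\bar P;\cdot)$. In these coordinates,
$$\eta(p;\theta)=\theta_0+\theta_1u+u^2\rho(p,\theta),\qquad u=p-\bar P,$$
where $\rho$ has uniformly bounded derivatives. Let $\theta^*$ represent $z$, and define
$$f_j=\nabla_\theta\eta(p_j;\theta^*),\qquad D=\operatorname{diag}(\sqrt t,\sqrt J,\sqrt N,\dots,\sqrt N),$$
$$S=D^{-1}\Big(\sum_j\nu_j\,g'(\eta(p_j;\theta^*))\,f_jf_j^\top\Big)D^{-1}.$$
The matrix $S$ depends on the prices and sizes but not on the counts. Its eigenvalues lie in $[c,C]$, by the infinitesimal form of (16) and the bound $\sum\nu_ju_j^4\le CN$. Since $\sum\nu_ju_j=0$, for $i\ge1$ we have
$$S_{0i}=O\big(J/\sqrt{tN}\big)=\tilde O(N^{-1/2}).$$
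The same bound therefore holds for $(S^{-1})_{0i}$.

Suppose $\chi(y,z)=\tilde O(1)$ and $\|D(\theta-\theta^*)\|=\tilde O(1)$. Then $\theta-\theta^*=\tilde O(N^{-1/2})$ and $\chi(y,\theta)=\tilde O(1)$. With $e_j$ denoting the residuals at $\theta$, the negative Hessian of the log-likelihood is
$$\sum_j\nu_jg'(\eta_j)\nabla_\theta\eta_j\nabla_\theta\eta_j^\top-\sum_je_ju_j^2\nabla_\theta^2\rho(p_j,\theta).$$
Here $\nabla_\theta\eta_j=f_j+\tilde O(N^{-1/2}u_j^2)$ and $\sum|e_j|u_j^2=\tilde O(\sqrt N)$. After multiplication by $D^{-1}$ on both sides, the negative Hessian is thus $S+\tilde O(N^{-1/2})$.

Let $\theta^\pm$ lie in this convex region and solve the likelihood equations for counts $y^-=y$ and $y^+=y+s$. Integrating the Hessian along the segment between them gives
$$\big(S+\tilde O(N^{-1/2})\big)\,v=D^{-1}\sum_js_j\nabla_\theta\eta(p_j;\theta^+),\qquad v=D(\theta^+-\theta^-). \tag{17}$$
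In this region, (1) shows that the optimal prices are within $\tilde O(b^{-1/4})$ of $\bar P$. A second application of (1) shows that their difference is
$$\Delta=AJ^{-1/2}\big(v_1+\tilde O(N^{-1/2}\|v\|)\big),\qquad A\in[c,C]. \tag{18}$$
On the good event for this stage, the MLE lies in this region, by (16) and Lemma A.1(a).

### C.3 The One-Step Bounds

On $\{k<\tau\}$ we have $X_k\ge L^{-8}\ge F_k$, so only Steps 3 and 4 of Appendix B.2 are needed. With $x$ and $u$ as defined there, $|x|/2\le|u|\le|x|$.

Work at stage $k+1$, and let $s$ be supported on the last greedy group. The right side of (17) is
$$s\Big[\big(t^{-1/2},\,uJ^{-1/2},\,0,\dots,0\big)+\tilde O(N^{-1/2}t^{-1/2})\Big].$$
Both $|u|\sqrt{t/J}$ and its reciprocal are $\tilde O(1)$. Since $(S^{-1})_{10}=\tilde O(N^{-1/2})$ and $(S^{-1})_{11}\in[c,C]$, equations (17) and (18) give
$$c|s||x|/J_{k+1}\le|\Delta|\le C|s||x|/J_{k+1}. \tag{19}$$
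The lower bound is (12). It yields (13), and hence parts (a) and (c) of Lemma 3.4.

For part (b), apply (17) at stage $k$ with $\theta^-=\theta^*$ and $y_j^-=\nu_jd(p_j;z)$. The right side has norm $O(\chi_k)$, and its coordinate $0$ is $O(|M_k|)+\tilde O(N^{-1/2})$. Hence $\sqrt b\,|h_k(\bar P_k)|\le C(1+|M_k|)$. Also,
$$h_k(P_k)=h_k(\bar P_k)+x\,h_k'(p^*)+\tilde O(N^{-1/2}b^{-1/2}).$$
So $\sqrt b\,|h_k(P_k)|\le C(1+|M_k|)$ when $X_kB_k\le1$.

As $|M_k|\le\chi_k$, this bound and (16) place $\widehat Z_k$ in the region of Appendix C.2 for stage $k+1$. Compare the predicted count of the last group with its actual count, and use the upper bound in (19). This gives (15) without the terms $\varepsilon$ and $\kappa/K$. The rest of Step 4 is unchanged.

### C.4 The Initial Potential

Condition on the history through cycle $m-1$. We may assume that $G_m$ is possible, so stage $m$ is regular. At this stage $cN\le J\le CN$.

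By Assumption 3(a), the unit vector in direction $\theta_1$ is a bounded linear combination of the vectors $f_j$ at the exploration prices. Some experimental group $j$ of cycle $m$ therefore satisfies
$$|(S^{-1}D^{-1}f_j)_1|\ge c\,(S^{-1})_{11}/\sqrt J\ge c/\sqrt N .$$
This group is determined by the conditioning. Fix the counts of the other groups. By (17) and (18), two counts of group $j$ that differ by $s$ and are compatible with $G_m$ give prices at least $c|s|/N$ apart. Hence
$$\Pr\big(G_m\cap\{X_m\le v\}\big)\le C(N^{-1/2}+v)\qquad\text{for all }v>0.$$
Since $U_m\ge cN^{-1/2}$, it follows that $\mathbb E[U_m^{-3/4}\mathbf 1_{G_m}]\le C$. The bound on $\Pr(G_m^c)$ extends this to $\mathbb EU_m^{-3/4}\le C$. Finally, $\omega(I_m)\le C'$ and $\mathbb Ee^{M_m^2}\le3$, so Hölder's inequality gives $\mathbb E\Phi_m\le C'$. ∎
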